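# Exactly Flat Reward Surfaces for Finite State Controllers in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent on a finite state controller is known to stall at certain symmetric parameter settings, and the usual cure is a better starting point. We show that there may be none. For every $m\ge2$ we construct a two-action POMDP in which every time-invariant stochastic controller with at most $m$ internal states is right with probability exactly $1/2$, while a deterministic controller with $m+1$ states is never wrong. Its episodes last $O(m^3)$ steps and it has $2^{O(m\log m)}$ world states. With longer episodes, any prescribed number of derivatives also vanish at every larger controller whose transition matrices have rank at most $m$. For the class of corridor problems that contains the example, we prove that a nearly exponential world is necessary when episodes have polynomial length.

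## 1. Introduction

An agent in a partially observable Markov decision process (POMDP) generally needs memory. Aberdeen and Baxter (2002) supply it with a finite state controller (FSC), and give three algorithms for estimating the gradient of the average reward: GAMP, IState-GPOMDP and Exp-GPOMDP. They also identify an obstacle. At a controller that ignores its internal state, or I-state, the gradient of the transition parameters is zero. Their remedy is to start from a sparse, randomly connected FSC.

It is natural to hope that some version of this remedy always works. A controller that is slightly too small should be able to remember part of what matters, and so should find a non-zero gradient somewhere. In this paper we show that the hope is false, even for a controller that is one I-state short of perfect.

We prove three results. The first is an explicit POMDP whose reward surface is constant over all controllers with $m$ I-states, although $m+1$ I-states solve it without error. No choice of wiring, initialisation or estimator can then produce a gradient. The flatness extends, to any chosen order, to larger controllers of rank at most $m$. The second result is that, in a slightly longer version of this POMDP, all three algorithms return zero in expectation at these controllers, whatever the discount factor. The third is a converse for *corridor* POMDPs, the class to which the example belongs. If such a problem has $|\mathcal S|$ states and $N$ corridors, and memory helps at all, then $2+\lceil\log_2N\rceil\log_2|\mathcal S|$ I-states give a non-zero gradient almost everywhere.

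## 2. Controllers in Corridor POMDPs

We use the notation of Aberdeen and Baxter (2002). The world has states $\mathcal S$ and the controller has I-states $\mathcal G$. On observing $y$ in I-state $g$, the controller moves to $h$ with probability $\omega(h|\phi,g,y)$, and then takes action $u$ with probability $\mu(u|\theta,h,y)$. These probabilities do not depend on time. The pair of world state and I-state is a Markov chain with transition matrix $P$, and $\eta$ is its long-term average reward. Statements about derivatives use the following assumption.

**Assumption 1.** *The functions $\omega$ and $\mu$ are infinitely differentiable in $(\theta,\phi)$, and each $P(\theta,\phi)$ has a unique stationary distribution $\pi$.*

A *corridor POMDP* has actions $\{0,1\}$, a blank observation $x$, and distinct landmark observations $y_0,\dots,y_N$. It runs in independent, identically distributed episodes of bounded length. An episode has random corridor lengths $a_1,\dots,a_N$ and a fair label $c\in\{0,1\}$, and the agent sees

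$$y_0\;x^{a_1}\;y_1\;x^{a_2}\;y_2\cdots x^{a_N}\;y_N .$$

The label is determined by the world state at $y_N$. The action taken there is a guess at $c$, and other actions have no effect. A correct guess is paid the mean episode length on the next step. Thus $\eta$ is the long-run fraction of correct guesses.

Write $X$ and $Y_t$ for the stochastic matrices $[\omega(h|\phi,g,y)]$ with $y=x$ and $y=y_t$. Let the row vector $\alpha$ be the distribution of the I-state just before an episode. Let $w$ be the column vector with entries $\mu(0|\theta,h,y_N)-\mu(1|\theta,h,y_N)$. The episode is independent of the I-state before it, so

$$\Pr(\text{correct})=\tfrac12+\tfrac12\,\alpha Y_0\,\mathbb E\!\left[(-1)^cX^{a_1}Y_1\cdots X^{a_N}Y_N\right]w. \tag{1}$$

### 2.1 Zero Gradient Regions

Theorem 4 of Aberdeen and Baxter (2002) says that $\nabla^\phi\eta=0$ in every POMDP when neither $\omega$ nor $\mu$ depends on the I-state it is given. All transition matrices then have rank one. We ask how much larger the zero gradient region of a particular POMDP can be.

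Existing lower bounds do not settle this. Kutay, Eryilmaz and Shroff (2026) bound the loss of the best controller of a given size. In their tight example the loss falls linearly with the number of I-states. Arguments like those of Shalev-Shwartz, Shamir and Shammah (2017) show that gradients are nearly uninformative on average over a family of tasks. There are pairs of words that no deterministic $m$-state automaton separates (see Demaine et al., 2011), but two stochastic states tell any two words apart with some advantage, by the radix encoding of Rabin (1963).

The closest precedent is algebraic. The identity of Amitsur and Levitzki (1950) implies that $m$-state controllers have exactly no correlation with the sign of a random ordering of $2m$ symbols. It does not provide a small controller that computes this sign. We need a matrix identity whose signs can be read, without error, using a single extra state.

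## 3. A Flat POMDP

The following theorem is our main result.

**Theorem 1.** *Let $m\ge2$ and $K\ge0$. There is a corridor POMDP with $N=(K+2)m$ corridors, a fixed episode length $L\le(K+2)m^3$, and at most $2Lm^{2m}$ world states, such that:*

*(a) a deterministic controller with $m+1$ I-states has $\eta=1$;*

*(b) every controller with $\operatorname{rank}X\le m$, and in particular every controller with $|\mathcal G|\le m$, has $\eta=1/2$;*

*(c) under Assumption 1, for any $|\mathcal G|$, all partial derivatives of $\eta$ of orders $1,\dots,K$ vanish wherever $\operatorname{rank}X\le m$.*

Parts (b) and (c) place no condition on $\mu$ or on the landmark matrices. Already for $K=0$, part (b) makes $\nabla\eta$ identically zero on the whole space of $m$-state controllers.

### 3.1 The World

Put $M=m+1$. An episode consists of $K+2$ independent *rounds* of $m$ corridors each. Every round has a sign $\sigma=\pm1$, and $(-1)^c$ is the product of these signs. We describe one round.

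**Lengths.** For each pair $1\le i<j\le m$, draw $\xi_{ij}$ independently and uniformly from $\{0,\dots,m\}$, and move that many blanks from corridor $j$ to corridor $i$. That is,

$$a_t=\bar a_t+\delta_t,\qquad \bar a_t=1+(t-1)m,\qquad \delta_t=\sum_{j>t}\xi_{tj}-\sum_{i<t}\xi_{it}.$$

Then $1\le a_t\le m^2$, and the round always contains $m+m\binom m2$ blanks.

**Checksums.** Reduce the fractions $1/M,\dots,m/M$ to lowest terms. List them as $n_1/d_1,\dots,n_m/d_m$, with equal denominators adjacent. For each divisor $d>1$ of $M$, set

$$s_d=\sum_{t:\,d_t=d}n_t\delta_t \pmod d .$$

**Sign.** Let $q_1,\dots,q_\nu$ be the distinct primes dividing $d$. The residues $d/q_i$ generate subgroups of $\mathbb Z_d$ of coprime orders. Hence the sums $\sum_i\epsilon_i\,d/q_i$ with $0\le\epsilon_i<q_i$ are distinct modulo $d$. We call the $\epsilon_i$ the *digits* of such a sum. Define $\psi_d(s)=(-1)^{\sum_i\epsilon_i}$ if $s$ is such a sum with all digits in $\{0,1\}$, and $\psi_d(s)=0$ otherwise. Set

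$$\sigma=\prod_{d\mid M,\ d>1}\psi_d(s_d),$$

and condition the round on $\sigma\ne0$. This event has positive probability, because $\xi=0$ gives $\sigma=1$. Lemma 1 below shows that the label is fair.

The episode length is $L=1+(K+2)\left(2m+m\binom m2\right)\le(K+2)m^3$. A world state records the position in the episode, the lengths in the current round, and one bit. The bit holds the product of the signs so far, except at $y_0$, where it records whether the last guess was correct. This gives at most $2Lm^{2m}$ states.

For example, when $m=2$ a round has lengths $(1,3)$ with sign $+1$, or $(3,1)$ with sign $-1$. When $M$ is prime there is a single checksum, and the round is accepted when it equals $0$ or $1$.

### 3.2 Control with $m+1$ I-States

*Proof of Theorem 1(a).* Take $\mathcal G=\mathbb Z_M$, and let a blank add one to the I-state. The landmarks are distinct, so each may apply its own map to the I-state.

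Call the corridors of a round that share a denominator $d$ a *stretch*. Between stretches the controller carries a bit $b$, where $(-1)^b$ is the product of the factors $\psi_d(s_d)$ met so far. At $y_0$ it sets $b=0$.

Within a stretch it maintains a total $v\in\mathbb Z_d$, starting from $v=b\,d/q_1$. The landmark before corridor $t$ moves to an I-state

$$g\equiv n_t^{-1}v-\bar a_t\pmod d .$$

Since $d$ divides $M$, the I-state $g'$ after $a_t$ blanks satisfies $n_tg'\equiv v+n_t\delta_t \pmod d$. The next landmark reads this as the new total.

At the end of the stretch the total is $b\,d/q_1+s_d$. The digits of $s_d$ are $0$ or $1$. The total has the same digits, except that $b$ is added to the first. That digit can wrap round only when $q_1=2$, and wrapping then preserves its parity. The parity of the digit sum is therefore the updated bit.

The last landmark moves to I-state $b$, and the controller guesses $b=c$. ∎

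This controller resets at $y_0$. A softmax controller that copies each of its choices with probability at least $1-\varepsilon/(L+1)$ therefore has $\eta\ge1-\varepsilon$. So the gap between $m$ and $m+1$ I-states is also present at finite parameter values.

### 3.3 Hiding the Label

We summarise a round by the polynomial

$$F(\lambda_1,\dots,\lambda_m)=\mathbb E\left[\sigma\,\lambda_1^{a_1}\cdots\lambda_m^{a_m}\right].$$

Think of $\lambda_t$ as the eigenvalue of $X$ that carries information along corridor $t$. A controller with $m$ I-states has only $m-1$ eigenvalues available for this, so two corridors $i$ and $j$ must share one. It then cannot see the transfer $\xi_{ij}$, and any one transfer is enough to mask the sign. The transfers play the part of the pairwise keys in Chaum's (1988) protocol. The next two lemmas make this precise.

**Lemma 1.** *$F$ is divisible by $\lambda_1\cdots\lambda_m\prod_{i<j}(\lambda_j-\lambda_i)$. In particular, $\mathbb E\sigma=F(1,\dots,1)=0$.*

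*Proof.* Conditioning on $\sigma\neq0$ only rescales $F$, so we may take the $\xi_{ij}$ to be independent. For every $d$-th root of unity $z$,

$$\sum_{s\in\mathbb Z_d}\psi_d(s)z^s=\prod_i\left(1-z^{d/q_i}\right),$$

which is zero unless $z$ is primitive. By Fourier inversion, $\psi_d(s)$ is a linear combination of the functions $z^s$ with $z$ a primitive $d$-th root. Hence $\sigma$ is a linear combination of terms

$$\prod_d z_d^{s_d}=\prod_t\zeta_t^{\delta_t},\qquad \zeta_t=z_{d_t}^{\,n_t},$$

where each $z_d$ is a primitive $d$-th root of unity.

In each term, $\zeta_1,\dots,\zeta_m$ are distinct $M$-th roots of unity. Indeed $\zeta_t$ has order $d_t$, and corridors with the same denominator have different numerators. The term contributes to $F$ a multiple of

$$\mathbb E\prod_t\zeta_t^{\delta_t}\lambda_t^{a_t}
=\lambda_1\cdots\lambda_m\prod_{i<j}\left(\frac1M\sum_{\xi=0}^{m}(\zeta_i/\zeta_j)^{\xi}\,\lambda_i^{\xi}\lambda_j^{m-\xi}\right).$$

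When $\lambda_i=\lambda_j$, the factor for $(i,j)$ is proportional to $\sum_{\xi=0}^{M-1}(\zeta_i/\zeta_j)^\xi=0$. So $F$ is divisible by every $\lambda_t$ and every $\lambda_j-\lambda_i$, and hence by their product. ∎

Let $Z$ be the space of row vectors whose entries sum to zero. Right multiplication by a stochastic matrix maps $Z$ into itself. For a round whose landmarks have matrices $Y_1,\dots,Y_m$, define

$$Q=\mathbb E\left[\sigma\,X^{a_1}Y_1\cdots X^{a_m}Y_m\right].$$

**Lemma 2.** *For every controller, the rows of $Q$ lie in $Z$. If $\operatorname{rank}X\le m$, then $vQ=0$ for all $v\in Z$.*

*Proof.* Each row of $Q$ sums to $\mathbb E\sigma=0$.

Suppose that $\operatorname{rank}X\le m$. The space $ZX$ lies in $Z$, whereas the rows of $X$ sum to one. It is therefore a proper subspace of the row space of $X$, and has dimension at most $m-1$. It is also invariant under $X$. By the Cayley–Hamilton theorem, some non-zero polynomial $\chi$ of degree at most $m-1$ satisfies $vX\chi(X)=0$ for all $v\in Z$. Thus $X,X^2,\dots,X^m$ are linearly dependent as operators on $Z$.

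By the Vandermonde formula, the divisor in Lemma 1 equals $\sum_\rho\operatorname{sgn}(\rho)\prod_t\lambda_t^{\rho(t)}$, summed over the permutations $\rho$ of $\{1,\dots,m\}$. Expand the quotient into monomials $\prod_t\lambda_t^{f_t}$. Then apply the linear map that sends $\prod_t\lambda_t^{a_t}$ to $X^{a_1}Y_1\cdots X^{a_m}Y_m$. This expresses $Q$ as a linear combination of matrices

$$\sum_\rho\operatorname{sgn}(\rho)\,X^{\rho(1)}B_1\cdots X^{\rho(m)}B_m,\qquad B_t=X^{f_t}Y_t. \tag{2}$$

Each $B_t$ preserves $Z$. With the $B_t$ held fixed, the restriction of (2) to $Z$ is an alternating multilinear function of the restrictions of $X,\dots,X^m$. These are linearly dependent, so the restriction is zero. ∎

The vanishing of (2) is the classical algebraicity identity for matrices. The passage between commuting variables and matrix words is the device of Formanek (1972). What Section 3.1 adds is a multiple of this identity whose signs an $(m+1)$-state controller can compute.

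*Proof of Theorem 1(b) and (c).* Let $Q_\ell$ be the matrix $Q$ of round $\ell$. The rounds are independent, so (1) becomes

$$\Pr(\text{correct})=\tfrac12+\tfrac12\,\alpha Y_0Q_1Q_2\cdots Q_{K+2}\,w. \tag{3}$$

If $\operatorname{rank}X\le m$, then $Q_1Q_2=0$ by Lemma 2. Every episode is then guessed correctly with probability $1/2$, whatever $\alpha$ is. This proves (b).

Under Assumption 1, $\pi$ is the unique solution of a linear system with smooth coefficients. The stationary value of $\alpha$ is therefore smooth, and (3) with this $\alpha$ equals $\eta$. The rows of each $Q_\ell$ lie in $Z$ for all parameter values, so the same holds for every derivative of $Q_\ell$.

Differentiate (3) at most $K$ times by the product rule. In every resulting term, one of the $K+1$ factors $Q_2,\dots,Q_{K+2}$ is left undifferentiated. The factor to its left has rows in $Z$. By Lemma 2 the term vanishes wherever $\operatorname{rank}X\le m$. This proves (c). ∎

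### 3.4 Adding I-States

Part (c) concerns controllers that may be large enough to solve the problem. Suppose an $m$-state controller is enlarged by splitting I-states into copies with identical outgoing transitions. Its rank is still at most $m$, so within a small distance $\varepsilon$ of the result the gradient is $O(\varepsilon^K)$.

Two features of the theorem cannot be improved. The rank bound cannot be raised to $m+1$, by part (a). Nor can all derivatives vanish at a fully connected softmax controller with $|\mathcal G|>m$, because $\eta$ is then analytic and non-constant.

Lusena et al. (1999) and Aberdeen and Baxter (2002) measure how performance grows with $|\mathcal G|$. The next result shows that, in guessing problems, this growth obeys no law except monotonicity.

**Corollary 1.** *Let $1/2\le v_1\le\dots\le v_n\le1$. There is a POMDP, with $\eta$ the fraction of fair labels guessed correctly, in which the best controller with $j$ I-states has $\eta=v_j$ for each $j\le n$.*

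*Proof.* For each $i\ge0$ we have a game that is solved with $i+1$ I-states and is exactly at chance with $i$ or fewer, from any starting I-state. For $i=0$, show the label at the moment of the guess. For $i=1$, show it only on the step before. For $i\ge2$, use Theorem 1.

Give the games disjoint sets of observations and put $v_0=1/2$. In each episode, play game $i<n$ with probability $2(v_{i+1}-v_i)$. With the remaining probability, ask for a label that is never shown. One controller with $j$ I-states solves all the games $i<j$, and every such controller is at chance on the rest. Its best reward is $1/2+\sum_{i<j}(v_{i+1}-v_i)=v_j$. ∎

## 4. Gradient Estimates

The three algorithms of Aberdeen and Baxter (2002) are biased, and a bias might conceivably move a controller that the true gradient leaves in place. GAMP computes $\pi'(\nabla P)\sum_{j=0}^nP^jr$, where $r$ is the reward vector. The two simulation algorithms return

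$$\Delta_T=\frac1T\sum_{t<T}r(i_{t+1})\sum_{s\le t}\beta^{t-s}\,\Gamma_s ,$$

where $i_t$ is the world state, $\beta$ is a discount factor and $\Gamma_s$ is a score. For IState-GPOMDP, $\Gamma_s$ is the gradient of the log-probability of the I-state transition and action sampled at step $s$. Exp-GPOMDP instead propagates the distribution over I-states given the observations. It draws each action from the resulting mixture $\bar\mu$, and uses $\Gamma_s=\nabla\log\bar\mu(u_s)$.

The following theorem shows that the bias does not help.

**Theorem 2.** *Take the POMDP of Theorem 1 with $K\ge1$. Under Assumption 1, at any controller with $\operatorname{rank}X\le m$:*

*(a) IState-GPOMDP and Exp-GPOMDP, started at the beginning of an episode, have $\mathbb E\Delta_T=0$ for every $T$ and $\beta$;*

*(b) GAMP, given the exact $\pi$, returns $0$ for every $n$.*

*Proof.* For IState-GPOMDP, $\mathbb E[r(i_{t+1})\Gamma_s]$ is the derivative of $\mathbb E\,r(i_{t+1})$ with respect to the parameters used at step $s$ alone. Only times $t$ at which a guess is made need be considered.

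Rounds occupy fixed intervals of time. Changing the parameters at step $s$ may alter $\alpha$, $Y_0$ or $w$ in (3), but it alters at most one $Q_\ell$. The altered $Q_\ell$ is still the mean of $\sigma$ times a stochastic matrix, so its rows lie in $Z$. At least one of $Q_2$ and $Q_3$ is unaltered, so the product in (3) is still zero by Lemma 2. The expected reward does not change, and $\mathbb E[r(i_{t+1})\Gamma_s]=0$.

The term $\pi'(\nabla P)P^jr$ of GAMP is the same one-step derivative, taken in the stationary process. Conditioning on the position within the episode reduces it to the case just treated.

For Exp-GPOMDP, the actions are conditionally independent given the observations and labels, and each score has conditional mean zero. The reward depends on no action but the guess, so only the term $s=t$ remains. It equals $L\,\nabla\mathbb E\,\bar\mu(c)$. Now $\mathbb E\,\bar\mu(c)$ is given by (3), with $\alpha$ the mean of the propagated distribution at the start of the episode. This $\alpha$ is smooth in $\phi$, so the gradient vanishes as in the proof of Theorem 1(c). ∎

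The fixed episode length makes the chain periodic, but periodicity is not the cause. If independent random pauses are inserted between episodes, the same proof applies after conditioning on the pauses.

## 5. Small Worlds

The world of Theorem 1 is large. We now show that among corridor POMDPs it has to be. Say that *memory helps* if the label is not independent of the corridor lengths.

**Theorem 3.** *Suppose memory helps in a corridor POMDP with $N$ corridors. Let*

$$n_0=1+\min_{j\ge0}\Big(\lceil N/2^j\rceil+j\lfloor\log_2|\mathcal S|\rfloor\Big)\;\le\;2+\lceil\log_2N\rceil\log_2|\mathcal S| .$$

*For a fully connected FSC with $|\mathcal G|\ge n_0$, parameterised by softmax tables, $\nabla^\phi\eta\ne0$ for almost every $(\theta,\phi)$.*

The proof rests on a fact about polynomials. Say that $p(\lambda_1,\dots,\lambda_N)$ has *width* at most $s$ if, for every $t$, it is a sum of at most $s$ products $f(\lambda_1,\dots,\lambda_t)\,f'(\lambda_{t+1},\dots,\lambda_N)$. Replacing variables by constants does not increase the width.

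**Lemma 3.** *Let $p$ be a non-zero real polynomial of width at most $s$, let $j\ge0$, and put $k=\lceil N/2^j\rceil+j\lfloor\log_2s\rfloor$. There is a map $\kappa:\{1,\dots,N\}\to\{1,\dots,k\}$ such that $p(z_{\kappa(1)},\dots,z_{\kappa(N)})$ is a non-zero polynomial in $z_1,\dots,z_k$.*

*Proof.* We use induction on $j$. If $j=0$ or $N=1$, take $\kappa$ to be the identity. Otherwise split the variables into the first $\lceil N/2\rceil$ and the rest, and put $k'=k-\lfloor\log_2s\rfloor$.

Fix the right half at values that leave $p$ non-zero. By induction we may replace the left half by variables $u_1,\dots,u_{k'}$, with repetitions, and keep it non-zero. Now free the right half, and fix the $u_i$ at values that leave a non-zero polynomial. By induction again we may replace the right half by variables $v_1,\dots,v_{k'}$. Freeing the $u_i$ gives a non-zero polynomial $q(u,v)$, which is a sum of at most $s$ products $f(u)f'(v)$.

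Choose a maximal set $I$ such that $q$ stays non-zero when we put $v_i=u_i$ for all $i\in I$. Let $J$ be its complement. After this substitution there are $k'+|J|$ variables, so it suffices to show that $2^{|J|}\le s$.

Fix the variables indexed by $I$ at values that leave a non-zero polynomial $q'(u_J,v_J)$. By maximality, $q'$ vanishes whenever $u_i=v_i$ for some $i\in J$. Take numbers $\gamma_i^0,\gamma_i^1$ for each $i\in J$. Form the matrix indexed by $b,b'\in\{0,1\}^J$ whose entry is $q'$ evaluated at

$$u_i=\gamma_i^{b_i},\qquad v_i=\gamma_i^{1-b'_i}.$$

Its off-diagonal entries are zero. Each diagonal entry is a non-zero polynomial in the $\gamma$'s, so the $\gamma$'s can be chosen to make them all non-zero. The matrix then has rank $2^{|J|}$. It is also a sum of at most $s$ matrices of rank one. ∎

The halving follows the pattern of Forbes and Shpilka (2013). The last step is a form of the rank bound for multiples of a product of linear forms due to Forbes, Shpilka, Tzameret and Wigderson (2016).

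*Proof of Theorem 3.* Let $p(\lambda)=\mathbb E[(-1)^c\prod_t\lambda_t^{a_t}]$. It is non-zero because memory helps. Given the world state at $y_t$, the earlier lengths are independent of the later lengths and the label. So $p$ has width at most $|\mathcal S|$. By Lemma 3, with $k=n_0-1$, there are a map $\kappa$ and numbers $z_1,\dots,z_k\in(0,1)$ such that $p(z_{\kappa(1)},\dots,z_{\kappa(N)})\ne0$.

Build a controller with live I-states $1,\dots,k$ and one dead I-state, leaving any others unused.

- The landmark $y_0$ sends every I-state to $\kappa(1)$.
- A blank keeps live state $i$ with probability $z_i$, and otherwise moves to the dead state.
- For $0<t<N$, the landmark $y_t$ sends every live state to $\kappa(t+1)$.
- In all other cases the I-state is unchanged.

The controller guesses $0$ if it is alive and $1$ otherwise. Given the lengths, it survives with probability $\prod_tz_{\kappa(t)}^{a_t}$. Hence

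$$\eta=\tfrac12+p(z_{\kappa(1)},\dots,z_{\kappa(N)})\neq\tfrac12 .$$

Since it resets at $y_0$, softmax controllers close to it also have $\eta\ne1/2$.

At $\phi=0$ all transitions are uniform, and $\eta=1/2$ for every $\theta$. So $\nabla^\phi\eta$ is not identically zero. It is real analytic, by (1) and the fact that the stationary $\alpha$ is a rational function of the positive transition probabilities. It therefore vanishes only on a set of measure zero. ∎

**Corollary 2.** *Let $m\ge2$. If memory helps in a corridor POMDP, but every controller with $m$ I-states has $\eta=1/2$, then*

$$N\ge m\qquad\text{and}\qquad|\mathcal S|\ge2^{(m-1)/\lceil\log_2N\rceil}.$$

*If also $N=O(m)$, then $|\mathcal S|=2^{\Omega(m)}$.*

*Proof.* Theorem 3 forces $n_0>m$, so $\lceil N/2^j\rceil+j\log_2|\mathcal S|\ge m$ for every $j$. Take in turn $j=0$, $j=\lceil\log_2N\rceil$ and $j=\lceil\log_2(2N/m)\rceil$. ∎

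For $K=0$, Theorem 1 therefore uses the fewest possible corridors, within a factor of two. Among corridor POMDPs with episodes of length polynomial in $m$, the least number of world states it could use lies between $2^{\Omega(m/\log m)}$ and $2^{O(m\log m)}$.

Bogdanov and Wee (2005) conjectured that every polynomial identity of $m\times m$ matrices needs a branching program of exponential size. Corollary 2 is a bound of this kind for words of corridor form, and we claim nothing for other worlds. The general published bounds require a matrix dimension of about half the degree (Amitsur & Levitzki, 1950), or about the logarithm of the number of monomials (Arvind et al., 2017). For corridor POMDPs, both can be as large as a power of $|\mathcal S|$.

## 6. Conclusion

The zero gradient region of a finite state controller can be its entire parameter space, even when one more I-state would give perfect control and episodes have polynomial length. In such a POMDP, sparse initialisation and variance reduction have no signal to recover, and splitting existing I-states leaves the surface flat to any chosen order. In corridor POMDPs this exact flatness requires a large world, since a polylogarithmic number of I-states removes it. That guarantee concerns only whether the gradient is zero, and says nothing about its size. Two questions remain: whether episodes shorter than order $m^3$ allow the same jump from chance to perfection, and whether a world of polynomial size outside the corridor class can produce it.
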